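# Superlinear convergence of the stochastic column-block gradient descent method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the stochastic column-block gradient descent method can converge superlinearly when one step size has to serve several unknowns. It can, if the Jacobian has orthogonal columns at the solution. For linear systems in $n\ge3$ unknowns and blocks of two columns, convergence is almost surely doubly exponential, whatever the column norms. The order of convergence per $n$ iterations tends to $4^e\approx43.3$ as $n\to\infty$. For nonlinear systems the error after $k$ iterations is at most $\exp(-e^{c\sqrt k})$, and the exponent $\sqrt k$ is generically exact. For linear systems with two distinct column norms, every block size $q<n$ gives doubly exponential convergence or finite termination.

**Keywords:** Nonlinear equations, Gradient descent method, Block method, Superlinear convergence.

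## 1. Introduction

Let $f:\mathcal D\subseteq\mathbb R^n\to\mathbb R^m$ be smooth, and let $x_*$ be a solution of
$$f(x)=0.\tag{1.1}$$
The gradient descent (GD) method of Hao [1] decreases $g=\frac12\|f\|_2^2$ using the step size that minimizes the linearized residual. The stochastic column-block gradient descent (SCBGD) method of Jiang, Bao, Xing and Li [2] takes such a step in a random block of $q$ unknowns. The best rate proved in [2] is linear. So are the later bounds for exact line search along a sketched gradient [3, Remark 2.6], [4]. In mean square nothing better is possible for $q<n$. Indeed, each unknown stays untouched for $k$ steps with probability $(1-q/n)^k$, so
$$\mathbf E\|x_k-x_*\|_2^2\ge(1-q/n)^k\|x_0-x_*\|_2^2.$$

This leaves open what an individual run does. *Can SCBGD converge superlinearly with probability one, and how fast?* Consider a linear system with orthogonal columns of different lengths. For $q=1$, each step solves for one unknown. For $q=n$, the method is steepest descent, which either stops after one step or converges no faster than linearly [5, 6]. For $1<q<n$, each step is a steepest descent step on an ill-conditioned subproblem, so one might expect a linear rate again.

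We show that this expectation is wrong. For $q=2$, the logarithms of the gradient entries play a random game of leapfrog whose jumps grow exponentially. This gives doubly exponential convergence, with an order that we determine asymptotically in $n$ (Theorem 2.1). Nonlinear coupling restarts the game again and again, which yields a superlinear rate of R-order one (Theorem 2.2). With two distinct column norms, omitting even one random column per step is enough (Theorem 2.4).

Superlinear convergence is known for gradient methods that reuse earlier step sizes. Barzilai and Borwein [7] proved it in two dimensions, and Dai and Fletcher [8] studied it through logarithmic models with bounded terms discarded. The closest work is that of Gu [9]. It proves doubly exponential convergence of cyclic steepest descent from almost every start, when the cycle length exceeds half the number of distinct eigenvalues. We borrow the logarithmic viewpoint from [8], and volume estimates in logarithmic coordinates also appear in [9]. SCBGD, however, has no memory, and here the number of distinct eigenvalues may be arbitrary. A related particle system, in which all jumps are measured from the leader, is studied in [10].

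We write $\nabla f_{:,\xi}$ for the columns of the Jacobian indexed by a block $\xi$, and $z_\xi$ for the corresponding part of a vector $z$. The positive constants $c,C,p$, and those in $O(\cdot)$ and $\asymp$, may change from line to line. They may depend on the system but not on the current iterate. A *word* is a finite sequence of blocks. A word of bounded length, even one that depends on the current iterate, is drawn next with probability at least $p$.

Section 2 contains the convergence analysis, Section 3 gives examples, and Section 4 concludes.

## 2. Superlinear convergence of the SCBGD method

We recall the method of [2] with relaxation parameter $\delta=1$. Other values cannot be superlinear on linear systems, since there $\|f(x_{k+1})\|_2\ge|1-\delta|\,\|f(x_k)\|_2$.

**Algorithm 2.1 (SCBGD).** For $k=0,1,\dots$, draw a $q$-subset $\xi$ of $\{1,\dots,n\}$ uniformly and independently of the past. With $z=\nabla g(x_k)=\nabla f(x_k)^Tf(x_k)$, set
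$$x_{k+1}=x_k-\frac{\|z_\xi\|_2^2}{\|\nabla f_{:,\xi}(x_k)z_\xi\|_2^2}\,I_{:,\xi}z_\xi .$$
If $z_\xi=0$, set $x_{k+1}=x_k$.

**Assumption 2.1.** We have $n\ge3$, and $f$ is $C^2$ near $x_*$. The matrix $A=\nabla f(x_*)$ satisfies $A^TA=\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ with all $\lambda_i>0$.

For affine $f$, the gradient $z=\Lambda(x-x_*)$ follows the *linear iteration* $z\mapsto T_\xi z$. This map fixes the entries outside $\xi$, and
$$(T_\xi z)_i=\Big(1-\frac{\lambda_i\|z_\xi\|_2^2}{\sum_{j\in\xi}\lambda_jz_j^2}\Big)z_i,\qquad i\in\xi.\tag{2.1}$$
We regard $u_i=-\log|z_i|$ as the position of particle $i$. We call $U=\min_iu_i$ the *level* and $R=\max_iu_i-\min_iu_i$ the *spread*. Since $\|f(x)\|_2\asymp\|x-x_*\|_2\asymp e^{-U}$ and the residual never increases,
$$U_l\ge U_k-C\qquad\text{for }l\ge k.\tag{2.2}$$

**Lemma 2.1.** *Suppose that $\xi$ splits into two parts on which $\lambda_i$ equals $\lambda$ and $\mu\ne\lambda$ respectively. Let $\alpha,\beta>0$ be the norms of $z$ on these parts. Then $T_\xi$ multiplies the two parts by*
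$$\frac{(\mu-\lambda)\beta^2}{\lambda\alpha^2+\mu\beta^2}\qquad\text{and}\qquad\frac{(\lambda-\mu)\alpha^2}{\lambda\alpha^2+\mu\beta^2},$$
*and $T_\xi^2$ divides both by $1+\frac{\lambda\mu}{(\lambda-\mu)^2}\big(\frac\alpha\beta+\frac\beta\alpha\big)^2$.*

*Proof.* The first statement is (2.1). It shows that $T_\xi$ inverts the ratio $\alpha/\beta$, and multiplying the factors of two successive steps gives the second. ∎

In particular, if $\xi=\{i,j\}$, $\lambda_i\ne\lambda_j$ and $|z_i|\ge|z_j|$, then
$$|(T_\xi z)_i|\asymp z_j^2/|z_i|,\qquad |(T_\xi z)_j|\asymp|z_j|.\tag{2.3}$$
If $\lambda_i=\lambda_j$, both entries become zero. In either case, pairing the leading particle with each of the others in turn raises the level to at least $\max_iu_i-C$. We call this the *catch-up word*.

By (2.3), up to a bounded error the positions undergo the *leapfrog map*
$$(L_\xi u)_i=\max\{u_i,2u_j-u_i\},\qquad (L_\xi u)_j=\max\{u_j,2u_i-u_j\}.$$
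Thus the rear particle of the pair jumps over the front one. This map is $3$-Lipschitz in the maximum norm, and it commutes with translations and positive scalings. It also satisfies $R/2\le R(L_\xi u)\le2R$. For exact leapfrog with uniformly random pairs, define
$$\gamma_n=\sup_{N\ge1}\ \frac1N\ \inf_{u:\,R(u)>0}\mathbf E\log\frac{R(L_{\xi_N}\cdots L_{\xi_1}u)}{R(u)}.$$

**Lemma 2.2.** *For every $n\ge3$, $\gamma_n>0$.*

*Proof.* Order the particles so that $u_1\le\dots\le u_n$, and let $\Gamma=\sum_{i<j}(u_j-u_i)>0$. Put $m_{ijl}=\min\{u_j-u_i,u_l-u_j\}$ for $i<j<l$. When $i$ jumps over $j$, the sum $\Gamma$ is multiplied by $1+\pi_{ij}-\nu_{ij}\ge(1+\pi_{ij})(1-\nu_{ij})$, where
$$\pi_{ij}=\frac2\Gamma\sum_{l<j,\ l\ne i}\min\{u_j-u_i,u_j-u_l\},\qquad \nu_{ij}=\frac2\Gamma\sum_{l>j}m_{ijl}.$$

*Losses.* Fix $i<j$. For $j<l<n$ let $w_l=(u_l-u_i)+(u_l-u_j)\ge3m_{ijl}$. Let $w_n$ be the same expression plus $u_j-u_i$, so that $w_n\ge4m_{ijn}$. Since $\sum_lw_l\le\Gamma$, convexity of $t\mapsto-\log(1-t)$ gives
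$$-\log(1-\nu_{ij})\le-\sum_{l>j}\frac{w_l}\Gamma\log\Big(1-\frac{2m_{ijl}}{w_l}\Big)\le\frac1\Gamma\sum_{l>j}K_lm_{ijl}.$$
Here $K_l=3\log3$ for $l<n$, and $K_n=4\log2$.

*Gains.* Fix $l\ge3$, and put $d_i=u_l-u_i$ for $i<l$. Define
$$X=\sum_{i<j<l}(d_i-d_j),\quad Y=\sum_{i<j<l}d_j,\quad M=\sum_{i<j<l}m_{ijl},\quad D=\sum_{2\le j<l}d_j.$$
Then $M\le\min\{X,Y\}$. Assume $Y>0$, since otherwise this $l$ contributes neither gain nor loss. We have $\sum_{i<l}\pi_{il}=4Y/\Gamma$ and $\pi_{il}\le2D/\Gamma$. Hence
$$\sum_{i<l}\log(1+\pi_{il})\ge\frac Y\Gamma\,h\Big(\frac\Gamma D\Big),\qquad h(w)=2w\log\Big(1+\frac2w\Big).$$
The function $h$ is increasing and concave.

Let $r=2$ if $l<n$, and $r=1$ if $l=n$. Counting distances gives $\Gamma\ge r(d_1+D)+X$. Also
$$D^2\le d_1\sum_{2\le j<l}(2j-3)d_j=d_1(2Y-D),$$
so $Y/D\ge(1+t)/2$ with $t=D/d_1$. Writing $\theta=M/Y\in[0,1]$, we obtain
$$\frac\Gamma D\ge r+\theta\Big(\frac rt+\frac{1+t}2\Big)\ge r+\theta\Big(\sqrt{2r}+\frac12\Big).$$
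The function $\theta\mapsto h\big(r+\theta(\sqrt{2r}+\frac12)\big)-\theta K_l$ is concave and positive at $0$. It is positive at $1$ as well. For $r=1$ this follows from $h(2)=4\log2$. For $r=2$ it follows from $h(9/2)=9\log(13/9)>3\log3$, which holds because $2197>2187$. So the gain for this $l$ exceeds its loss $K_lM/\Gamma$ by at least $cY/\Gamma$.

Summing over $l$, we see that $\log\Gamma$ has nonnegative expected increment, and that the increment is positive unless $u_2=u_n$. If $u_2=u_n$, a jump of particle 1 leads to a state where it is positive. The expected increment over two steps is therefore always positive. It is continuous in $u$ and invariant under translation and scaling, so it has a positive lower bound by compactness. Iterating and using $\Gamma\asymp R$ proves the lemma. ∎

**Lemma 2.3.** $\liminf_{n\to\infty}n\gamma_n\ge2e\log2$.

*Proof.* Fix $0<\theta<2e\log2$. Run exact leapfrog for $Tn$ steps, from any sequence of configurations with minimum $0$ and maximum $1$. We claim that
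$$\liminf_{n\to\infty}\mathbf P(\log R_{Tn}\ge\theta T)\ge1-\epsilon_T,\tag{2.4}$$
where $\epsilon_T\to0$ as the integer $T\to\infty$, independently of the sequence.

This suffices. The spread can shrink only when the rearmost particle is selected, and then by a factor of at most $2$. The number of such steps is dominated by a binomial variable with mean $2T$. So the negative part of $\log R_{Tn}$ has $L^2$ norm $O(T)$, uniformly in $n$. By (2.4) and the Cauchy–Schwarz inequality, $\liminf n\gamma_n\ge\theta(1-\epsilon_T)-O(\sqrt{\epsilon_T})$.

To prove (2.4), pass to a subsequence along which the initial empirical distributions converge. We use two facts. Particles never move backwards. Also, with probability tending to one, a fixed positive fraction of any prescribed set of $\Omega(n)$ particles is never selected during the $Tn$ steps.

*Case 1: the limit is not a point mass.* For some $y$ and $\epsilon>0$, there are $\Omega(n)$ particles in $[0,y]$ and $\Omega(n)$ particles in $[y+\epsilon,1]$. Split the steps into $J$ equal windows. Suppose that $\Omega(n)$ particles lie beyond $y+2^j\epsilon$ at the start of a window. Each step then has probability bounded below of pairing one of them with an untouched particle from $[0,y]$, which lands beyond $y+2^{j+1}\epsilon$. With probability tending to one, $\Omega(n)$ particles land there during the window. Some particle of $[0,y]$ stays untouched and $J$ is arbitrary, so $R_{Tn}\to\infty$ in probability.

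*Case 2: the limit is the point mass at $y$.* Call a particle *central* if it is within $1/12$ of $y$. The sum $\sum_i|u_i-y|$ is initially $o(n)$, and its expectation grows by a factor of at most $1+4/n$ per step. So the expected number of noncentral particles is $o(n)$, uniformly over the $Tn$ steps.

One of the two extreme particles starts at distance at least $1/2$ from $y$. Mark it when it is first selected. From then on, whenever a marked particle is paired with an unmarked one, mark the latter as its child. On the time scale $k/n$, the marked particles converge to a Yule process of birth rate $2$, started at an exponential time. Their number is tight, so with probability tending to one all the unmarked partners involved are central when selected.

On that event, the first marked particle lies beyond $y+\frac1{12}+\frac14$. By induction, a particle of generation $j$ lies beyond $y+\frac1{12}+\frac{2^j}4$. The genealogy of a Yule process is a random recursive tree, and such a tree on $N$ vertices almost surely has height $(e+o(1))\log N$ [11]. The largest generation at time $T$ is thus $(2e+o(1))T$. Some central particle stays untouched, and (2.4) follows. ∎

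We now restore the bounded errors in (2.3).

**Lemma 2.4.** *Consider the linear iteration with $q=2$, distinct $\lambda_i$, and a start with no zero entry. For each $0<\gamma<\gamma_n$ there are $p,C>0$, independent of the start, such that*
$$\mathbf P\big(1+R_k\ge C^{-1}e^{\gamma k}(1+R_0)\text{ for all }k\big)\ge p.\tag{2.5}$$
*Moreover, if $t\ge2$ and $\sigma$ is the first time that $R_k\ge t$, then*
$$\mathbf E\sigma\le C\log t,\qquad \mathbf E\sum_{k<\sigma}(1+R_k)\le Ct.\tag{2.6}$$

*Proof.* The process $\psi_k=\log(1+R_k)$ has bounded increments. Fix $\gamma<\gamma'<\gamma_n$. Over $N$ steps, the positions differ from those of exact leapfrog by at most $C3^N$. Hence there are $N$ and $K$ such that $\psi_{k+N}-\psi_k$ has conditional mean at least $\gamma'N$ whenever $\psi_k\ge K$.

By Azuma's inequality and a union bound, there is a $C_0$ with the following property. With probability at least $1/2$, the martingale part of $\psi$ stays above $-C_0-(\gamma'-\gamma)k$ at all multiples $k$ of $N$. If $\psi_0\ge K+C_0$, induction on this event gives $\psi_k\ge\psi_0+\gamma k-C_0$ at those times, and (2.5) follows.

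If $\psi_0<K+C_0$, first repeat the block $\{1,2\}$. By Lemma 2.1, this moves particles 1 and 2 forward at a speed bounded below, while particle 3 stays fixed. A bounded word therefore leads to the previous case.

By (2.5), after each visit to a band $2^j\le1+R<2^{j+1}$, the process leaves that band forever within bounded time with probability at least $p$. The expected number of visits to each band is thus bounded. Summing over the bands gives (2.6). ∎

Combining (2.5) with the catch-up word shows that, for every $t\ge2$,
$$\mathbf P\big(\text{the linear iteration raises the level by }t\text{ within }C\log t\text{ steps}\big)\ge p.\tag{2.7}$$
This also holds if some $z_i$ vanishes or two of the $\lambda_i$ coincide, because a word of length at most $n$ then leads to $z=0$.

**Theorem 2.1.** *Let $f$ be affine, let Assumption 2.1 hold, and let $q=2$. If two of the $\lambda_i$ coincide or $x_0-x_*$ has a zero entry, then SCBGD almost surely terminates. Otherwise, almost surely,*
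$$\gamma_n\le\liminf_{k\to\infty}\frac{\log\log\|x_k-x_*\|_2^{-1}}k\le\limsup_{k\to\infty}\frac{\log\log\|x_k-x_*\|_2^{-1}}k\le\frac{2e\log2}n.$$
*The constant $\gamma_n>0$ depends only on $n$, and $n\gamma_n\to2e\log2=\log4^e$.*

*Proof.* In the degenerate cases, a terminating word of length at most $n$ exists from every iterate, so one is eventually drawn. Assume from now on that we are in the remaining case.

Fix $0<\gamma<\gamma_n$. By (2.5), the event $\{\liminf k^{-1}\log R_k\ge\gamma\}$ has conditional probability at least $p$ at every time. By Lévy's zero–one law it has probability one. For fixed $\epsilon>0$, the probability that no catch-up word is drawn between times $(1-\epsilon)k$ and $k$ is exponentially small in $k$. The Borel–Cantelli lemma and (2.2) give $\liminf k^{-1}\log U_k\ge(1-\epsilon)\gamma$. This proves the lower bound.

For the upper bound, let $s=1/\log2>1$ and $\Phi(u)=\big(\sum_{i<j}|u_i-u_j|^s\big)^{1/s}$. Consider three particles with consecutive gaps $a,b$. The three jumps within this triple change the $s$th power of the distance from the jumper to the third particle by a total of
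$$|a-b|^s-(a+b)^s+2(a+2b)^s-2a^s\le2(a+2b)^s\le2^s\big(b^s+(a+b)^s\big).$$
Each pair lies in $n-2$ triples, and $2^s=e$. Therefore $\mathbf E\,\Phi(L_\xi u)^s\le(1+2e/n)\Phi(u)^s$.

Since $\Phi$ is a seminorm, Minkowski's inequality absorbs the bounded errors and gives $\mathbf ER_k=O(e^{2ek/(sn)})$. The level rises by at most $2R_k+C$ per step, so $\mathbf E|U_k|$ obeys the same bound. Markov's inequality and the Borel–Cantelli lemma give the upper bound. The last assertion follows from Lemmas 2.2 and 2.3 and the inequality $n\gamma_n\le2e\log2$ just obtained. ∎

For nonlinear systems, put
$$b_{ij}=\big((\partial_jf)^T\partial_i^2f+2(\partial_if)^T\partial_i\partial_jf\big)(x_*).$$
When $f$ is $C^3$, this equals $\partial_i^2\partial_jg(x_*)$.

**Theorem 2.2.** *Let Assumption 2.1 hold and let $q=2$. There are $c,C>0$ and a neighborhood of $x_*$ such that, from every $x_0$ in it, the following statements hold almost surely for all large $k$.*

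1. $\|x_k-x_*\|_2\le\exp(-e^{c\sqrt k})$.
2. *If the $\lambda_i$ are distinct, $b_{ij}\ne0$ for all $i,j$, and $x_0\ne x_*$, then $\|x_k-x_*\|_2\ge\exp(-e^{C\sqrt k})$.*

*Proof.* Near $x_*$, we have $\|z\|_2\asymp\|f(x)\|_2\asymp\|x-x_*\|_2$ for $z=\nabla g(x)$. The step $\Delta$ satisfies $\|f+\nabla f\Delta\|_2^2=\|f\|_2^2-\|\nabla f\Delta\|_2^2$. Hence
$$\|f(x+\Delta)\|_2\le\|f\|_2-c\|\Delta\|_2^2/\|f\|_2+C\|\Delta\|_2^2\le\|f\|_2.$$
So the iterates stay near $x_*$, and (2.2) remains valid. We may assume throughout that $U$ is large.

Both $\nabla^2g$ and $\nabla f^T\nabla f$ equal $\Lambda+O(\|z\|_2)$. The next gradient is therefore
$$z^+=T_\xi z+O(\|z\|_2\|z_\xi\|_2).\tag{2.8}$$
Each $T_\xi$ is globally Lipschitz. Consequently, $k$ steps from level $U$, the true and linear iterations driven by the same blocks differ by at most
$$C^ke^{-2U}.\tag{2.9}$$

*Part 1.* Apply (2.7) with $t=U$, together with (2.9). With probability at least $p$, the level exceeds $1.9U$ within $C\log U$ steps. Passing from the threshold $(3/2)^jU_0$ to the next thus takes a number of attempts that is dominated by a geometric variable, each attempt having length $O(j+\log U_0)$. Almost surely, for all large $j$, the $j$th threshold is passed within $Cj^2$ steps. This proves part 1.

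*Part 2.* We first refine (2.8). Suppose that $i\in\xi$ and that all other entries of $z$ are $o(z_i)$. Then $x-x_*$ and $-\Delta$ both equal $(z_i/\lambda_i)(I_{:,i}+o(1))$. The step size differs from that of $T_\xi$ by $-\big(2b_{ii}/(3\lambda_i^3)+o(1)\big)z_i$. Moreover, the $(j,i)$ entry of $\nabla^2g(x_*+tI_{:,i})-\Lambda$ is $b_{ij}t+o(t)$. Integrating the Hessian along the step gives
$$z^+=T_\xi z+z_i^2\big(v+o(1)\big),\qquad v_i=\frac{b_{ii}}{6\lambda_i^2},\qquad v_j=-\frac{b_{ij}}{2\lambda_i^2}\quad(j\ne i).\tag{2.10}$$
No entry of $v$ is zero.

It follows that every step satisfies
$$U^+\le2U+C.\tag{2.11}$$
To see this, suppose that $\|z^+\|_2=o(\|z\|_2^2)$ along a sequence of states, and let $z_i$ be the largest entry in modulus. By (2.8), $T_\xi z=O(z_i^2)$. Then $i\in\xi$, and (2.3) shows that the other entries of $z$ are $O(z_i^2)$ and that $(T_\xi z)_i=O(|z_i|^3)$. Now (2.10) gives $|z_i^+|\asymp z_i^2$, a contradiction.

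Call a state *flat* if $R\le\sqrt U$. From a flat state, $\frac12\log U$ linear steps raise the level by only $o(U)$, because $R^+\le2R+C$. By (2.9), the true level stays below $2U$ during these steps.

We claim that from every state, with probability at least $p$, a flat state is reached at a level at most $CU$. Order the positions as $U=u_1\le\dots\le u_n\le\infty$. Let $\epsilon\le1/100$ be the constant fixed in (d) below. There are five cases, and each of (b)–(e) reduces to earlier ones.

(a) *Suppose $u_2\ge2U-C_1$, for any fixed constant $C_1$.* Repeatedly select the two largest entries among $z_2,\dots,z_n$. By Lemma 2.1 and (2.8), each such step reduces $\sum_{j\ge2}z_j^2/\lambda_j$ by a fixed factor, and changes $z_1$ by a factor $1+o(1)$. After boundedly many steps, these entries are smaller than any prescribed multiple of $z_1^2$. Then select $\{1,2\}$. By (2.10), all entries become $\asymp z_1^2$, so the state is flat.

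(b) *Suppose $u_n\ge u_2+\epsilon U/3$.* In the linear iteration, $O(1/\epsilon)$ repetitions of $\{2,n\}$ bring a particle beyond $2U$. Pair it in turn with all particles except particle 1. By (2.9), the true state then satisfies (a).

(c) *Suppose $\epsilon U\le R\le0.9U$.* Select $\{1,n\}$. By (2.3) and (2.8), particle 1 lands beyond $\min\{u_n+R,2U\}-C$. The other $n-1\ge2$ particles move by $O(1)$. The new level is at most $2U$, so the new state satisfies (b).

(d) *Suppose $R<\epsilon U$.* Run the linear iteration until its spread reaches $2\epsilon U$. By (2.6), the expected duration is $O(\log U)$ and the expected total rise of the level is $O(\epsilon U)$. Fix $\epsilon$ so small that, with probability at least $1/2$, the duration is $O(\log U)$ and the final level is at most $1.1U$. On this event all final positions are at most $1.2U$. By (2.9), the true positions differ from them by $o(1)$, and the true state satisfies (c).

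(e) *Suppose $R>0.9U$.* If $u_2\le1.8U$, then (b) applies. If $u_2\ge2U-C_1$, with $C_1$ a large constant, then (a) applies. Otherwise select $\{1,2\}$. By (2.3) and (2.10), $|z_1^+|\asymp z_1^2$ and $|z_2^+|\asymp|z_2|$. So two particles lie below $2U+C$, while $U^+\ge1.8U-C$. The new second position is then below $1.8U^+$, and one of (b), (c), (d) applies.

By (2.11), the bounded words used above multiply the level by a bounded factor. This proves the claim.

Now take a large constant $B$, and let $\sigma_j$ be the first time that the level reaches $B^jU_0$. By (2.11), the level at that time is at most $3B^jU_0$. By the claim and the estimate for flat states, $\sigma_{j+1}-\sigma_j\ge cj$ with conditional probability at least $p$. Hence almost surely $\sigma_j\ge cj^2$ for all large $j$, which proves part 2. ∎

The effect degrades gradually when the columns are only nearly orthogonal.

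**Corollary 2.3.** *Fix a positive diagonal $\Lambda$, and let $n\ge3$ and $q=2$. Let $f$ be affine with $\|A^TA-\Lambda\|_2\le\epsilon$. If $\epsilon$ is small enough, then from every start, almost surely,*
$$\limsup_{k\to\infty}\|x_k-x_*\|_2^{1/k}\le\exp\Big(-\frac{c\log(1/\epsilon)}{\log\log(1/\epsilon)}\Big),$$
*where $c>0$ depends only on $\Lambda$.*

*Proof.* The bound (2.9) is replaced by $C^k\epsilon e^{-U}$. Apply (2.7) with $t=\log(1/\epsilon)$. Each window of $C\log\log(1/\epsilon)$ steps then multiplies the residual norm by at most $\sqrt\epsilon$, with conditional probability at least $p$. The residual never increases, so the law of large numbers applies. ∎

We turn to larger blocks. Steepest descent attains its worst-case rate on matrices with two distinct eigenvalues, and for these we can treat every $q<n$.

**Theorem 2.4.** *Let $f$ be affine, let Assumption 2.1 hold, and let the $\lambda_i$ take exactly two values. Let $2\le q<n$. If one value occurs at least $q$ times, then SCBGD almost surely terminates. Otherwise there is $c>0$ such that, for Lebesgue-almost every $x_0$, almost surely*
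$$0<\|x_k-x_*\|_2\le\exp(-e^{ck})\qquad\text{for all large }k.$$

*Proof.* In the first case, a block of equal $\lambda_i$ annihilates $q$ entries. Blocks made of $q-1$ zero entries and one other entry then annihilate the rest.

In the second case, every block meets both classes of indices, and Lemma 2.1 applies. Nonzero entries stay nonzero, so the $T_\xi$ act on the space $\mathcal X=\mathbb R^n/\mathbb R(1,\dots,1)$ of relative positions.

For a block $\xi$, put $\rho=\log(\alpha/\beta)$ and $\omega=\log(\|z_{\xi^c}\|_2/\beta)$. Complete these to coordinates on $\mathcal X$ by adding the relative positions within each part of $\xi$ and within $\xi^c$. This change of coordinates has constant Jacobian. The map $T_\xi$ fixes the added coordinates and sends $(\rho,\omega)$ to $(-\rho,\omega+\phi(\rho))$ for some function $\phi$. It is therefore a bijection that preserves Lebesgue measure.

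By Lemma 2.1, $T_\xi^2$ fixes $\rho$ and increases $\omega$ by at least $c(1+|\rho|)$. So the set
$$Z_\xi=\{|\omega|\le|\rho|+\log n\}$$
has infinitely many pairwise disjoint images under powers of $T_\xi$.

The sets $Z_\xi$ cover $\mathcal X$. Indeed, let $z_i$ be the largest entry in modulus, and let $z_j$ be the largest entry of the other class. Since $q<n$, some block $\xi$ contains $i$ but not $j$. For this block,
$$n^{-1/2}\min\{\alpha,\beta\}\le|z_j|\le\|z_{\xi^c}\|_2\le n^{1/2}|z_i|\le n^{1/2}\max\{\alpha,\beta\}.$$

We now use a standard argument from the theory of amenability. Let $\mathcal P\varphi=\mathbf E\,\varphi\circ T_\xi$ on $L^2(\mathcal X)$, and suppose that $\mathcal P$ has spectral radius $1$. Then there are unit vectors $\varphi_l$ and a number $\zeta$ with $|\zeta|=1$ such that $\mathcal P\varphi_l-\zeta\varphi_l\to0$. Since $\mathcal P$ is an average of finitely many isometries, $\varphi_l\circ T_\xi-\zeta\varphi_l\to0$ for each $\xi$. The probability densities $|\varphi_l|^2$ thus give asymptotically equal mass to the disjoint images of $Z_\xi$. So the mass of each $Z_\xi$ tends to zero, which contradicts the covering. Hence $\|\mathcal P^k\|\le Ce^{-ck}$.

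For a bounded set $E\subset\mathcal X$ of starts, it follows that
$$\int_E\mathbf P(R_k\le t)\,du\le C_Ee^{-ck}t^{(n-1)/2}.$$
Take $t=e^{c'k}$ with $c'=c/n$. The Borel–Cantelli lemma gives $R_k>e^{c'k}$ for all large $k$, almost surely and for almost every start.

It remains to pass from the spread to the level. Each step moves a particle by an amount between $-C$ and $2|\rho|+C$. So for large $k$, some step before time $k$ has $|\rho|\ge e^{c'k}/(3k)$. After any step, all entries of its block are $O(\min\{\alpha,\beta\})$. By (2.2), at time $k$ there are thus $q$ particles beyond $W=e^{c'k}/(3k)-O(k)$.

Consider a block made of $q-1$ of these particles and one other particle. One of its two parts consists of advanced particles only, so the step brings the whole block beyond $W-C$. Thus a word of length $n-q$ raises the level to $W-C$. Almost surely, for all large $k$, such a word is drawn between times $k$ and $2k$, by which time $W$ has dropped by at most $O(k)$. Together with (2.2), this proves the theorem. ∎

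## 3. Examples

These examples are derived from Section 2. No numerical experiments are reported.

**Example 3.1.** Let $f$ be affine with $n=3$ and distinct $\lambda_i$, and suppose that $u_1<u_2<u_3$. Under the cyclic order $\{1,3\},\{1,2\},\{2,3\},\dots$, the rearmost particle always jumps over the leader, provided the initial gaps are large. Successive gaps then obey the Fibonacci recursion up to bounded errors, so the R-order is the golden ratio. Starting with $\{1,2\}$ would instead perform a step of the subtractive Euclidean algorithm on the two gaps. Lemma 2.2 shows that under random sampling the expanding steps prevail.

**Example 3.2.** Let $f(x)=Ax$ with $A^TA=\operatorname{diag}(1,1,\kappa,\kappa)$ and $\kappa>1$. From $z=(1,1,1,1)^T$, each GD step multiplies the residual norm by exactly $(\kappa-1)/(\kappa+1)$. Nearby starts give nearly the same rate. By Theorem 2.4, omitting one random column at each step gives doubly exponential convergence from almost all of these starts.

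**Example 3.3.** For $n\ge3$, consider
$$f_i(x)=i\,x^{(i)}+\big(x^{(1)}+\dots+x^{(n)}\big)^2,\qquad i=1,\dots,n.$$
At $x_*=0$ we have $\lambda_i=i^2$ and $b_{ij}=4i+2j\ne0$. By Theorem 2.2, with $q=2$ and any sufficiently small $x_0\ne0$, almost surely $\log\log\|x_k\|_2^{-1}\asymp\sqrt k$. The convergence is superlinear, but slower than that of any method of order greater than one.

## 4. Conclusion

Although its mean-square rate is at best linear, SCBGD with $1<q<n$ can converge superlinearly with probability one. For pairs of orthogonal columns, we determined the order on linear systems asymptotically in $n$, and the generic rate on nonlinear systems up to the constant in the exponent. The results are asymptotic and assume exact arithmetic, and the length of the initial transient depends on the column norms. They do not show an advantage over $q=1$, which is already fast on these systems.

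Two questions remain open. We have not decided whether superlinear convergence holds for $3\le q<n$ when there are three or more distinct column norms. Nor have we proved that orthogonality of the columns is necessary.
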